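\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,framed}
\renewenvironment{proof}{\noindent\emph{Proof.}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\SR}{\mathcal{SROIQ}}
\newcommand{\SRs}{\mathcal{SROIQ}^\sigma}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Self}{\mathit{Self}}

\begin{document}

\title{Eliminating the substitutions of SROIQ$^\sigma$ costs $n^{\Theta(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The description logic $\SRs$ extends $\SR$ with explicit substitutions, which
insert or delete a named instance of a concept or of a role. Brenas, Echahed
and Strecker showed that substitutions can always be eliminated. We determine
the worst-case cost of doing so, when concepts are written as trees and no
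auxiliary definitions are allowed. A concept of size $n$ has an equivalent
$\SR$ concept of size $n^{O(n)}$, and size $n^{(1/6-o(1))n}$ can be necessary.
In particular, no translation of size $2^{O(n)}$ exists. The lower bound is
unconditional and allows the translation to use inverse roles, counting,
nominals and the universal role. The hard concepts have one role name and one
concept name, and can be written with $O(n)$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

A concept of a Description Logic (DL) \cite{handbook} states a property of a
node in a labelled graph. When the graph is modified, one also wants to state
that the property will hold after the modification. For this purpose, Brenas,
Echahed and Strecker \cite{BES} added explicit substitutions to $\SR$
\cite{HKS}. They reduce reasoning in the resulting logic $\SRs$ to reasoning in
$\SR$ by means of a rewrite system $\mathcal{T}$, which turns each concept into
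an equivalent one without substitutions.

We ask how far this translation can be improved. On concepts of size $n$, the
output of $\mathcal{T}$ can have size $2^{\Omega(n^2)}$. We show that the
optimum is $2^{\Theta(n\log n)}$. Here size is the size of the syntax tree, and
equivalence means having the same extension in every interpretation. Our main
contribution is the lower bound. It holds already for a string of quantifiers
over a single role, followed by $o(n)$ insertions of edges.

The closest earlier work is that of Liu, Lutz, Mili\v{c}i\'c and Wolter on ABox
updates \cite{LLMW06,LLMW11}. They construct updated ABoxes of size exponential
in the role depth and in the size of the update. They also show, under a
complexity-theoretic assumption, that an exponential blow-up cannot be avoided.
Our upper bound is a variant of their construction. Our lower bound needs no
assumption, is superexponential, and applies to their problem too, as long as
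no auxiliary symbols are allowed (Corollary~\ref{cor:abox}). Related
translations are used to verify updates of graph data \cite{ACOS,SHACL}.

Unconditional exponential gaps are known for other extensions of modal logic,
such as public announcements \cite{Lutz,FHIK} and bi-implication \cite{BKS}, and
some hold in the presence of the universal modality \cite{FI}. The result
nearest to ours in form is the $n!$ bound of Adler and Immerman \cite{AI} for
translating CTL$^+$ into CTL, which sharpened an exponential bound of Wilke
\cite{Wilke}. We do not use their formula-size game. We borrow three ideas from
complexity theory: a pointer that passes back and forth between two parties
\cite{NW}, an oracle whose answers determine the next useful query \cite{ACN},
and the shrinking of formulas under random restrictions \cite{Sub}. The
difficulty specific to $\SR$ is that inverse roles let a concept send
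information to a named node and back without duplicating any subconcept.
Lemma~\ref{lem:segment} limits what such detours can achieve.

Sect.~\ref{sec:syntax} recalls the syntax and defines the hard concepts, and
Sect.~\ref{sec:interp} builds the interpretations on which they are hard. Both
bounds are proved in Sect.~\ref{sec:main}, with two proofs deferred to the
appendix. Sect.~\ref{sec:example} works through small cases, and
Sect.~\ref{sec:conclusion} discusses the limits of the result.

\section{Syntax}\label{sec:syntax}

A signature consists of concept names, nominals, individuals and role names,
among them the universal role $U$. A role is a role name $R$ or its inverse
$R^-$. Each individual $i$ has a nominal $o_i$.

\begin{definition}[Substitutions; Concepts]
Substitutions $\theta$ and $\SRs$ concepts $C$ are given by
\begin{align*}
\theta ::={}& [A:=A\pm i] \mid [R:=R\pm(i,j)]\\
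C ::={}& \bot \mid A \mid o \mid \exists Q.\Self \mid \neg C \mid C\sqcap C
         \mid C\sqcup C\\
       & \mid \exists Q.C \mid \forall Q.C \mid (\geq c\;Q\;C)
         \mid (<c\;Q\;C) \mid C\theta
\end{align*}
where $A$ is a concept name, $R\neq U$ a role name, $Q$ a role, $o$ a nominal,
$i,j$ individuals and $c$ a natural number. A $\SR$ concept is a concept
without substitutions.
\end{definition}

$\SR$ restricts some constructors to simple roles. This will not matter here.
Our translation uses a role in a number restriction or under $\Self$ only if
its input does, and our lower bound allows every role everywhere.

\begin{definition}[Size; Depth]
The \textbf{size} of a concept is the number of nodes of its syntax tree. A
quantifier, with its role and number, is one node, and so is a substitution.
The \textbf{depth} is the maximal number of nested quantifiers.
\end{definition}

\begin{definition}[Literals; Letters; Words]
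Let $d,m\geq 1$. A \textbf{literal} is an element of
$\{1,\dots,m\}\times\{0,1\}$. A \textbf{letter} is a set of literals that
contains exactly one of $(l,0)$ and $(l,1)$ for each $l$. A \textbf{word} is a
sequence of at most $d$ letters. We write $w_{\leq k}$ for the prefix of $w$ of
length $k$. We write $v\preceq w$, and say that $w$ \textbf{extends} $v$, if
$v$ is a prefix of $w$, possibly $w$ itself.
\end{definition}

There are $2^m$ letters, and none is a subset of another.

\begin{definition}[The concepts $\Phi_{d,m}$]
Take a concept name $A$, a role name $R$, and individuals $i^s_\lambda$ and
$j^s_\lambda$ for each $s\in\{0,1\}$ and each literal $\lambda$. Let
\[ C_0=A,\qquad C_{k+1}=\exists R.\exists R.\forall R.C_k . \]
The concept $\Phi_{d,m}$ is $C_d$ followed by the $8m$ substitutions
$[R:=R+(i^s_\lambda,j^{s'}_\lambda)]$, for $s,s'\in\{0,1\}$ and all literals
$\lambda$.
\end{definition}

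The size of $\Phi_{d,m}$ is $3d+8m+1$ and its depth is $3d$. With individuals
numbered in binary, it takes $O(d+m\log m)$ bits.

\section{Interpretations and models}\label{sec:interp}

Interpretations $\I$ and the extensions $C^\I$ of $\SR$ concepts are defined as
in \cite{HKS,BES}. In particular, $U^\I$ relates all pairs and
$o_i^\I=\{i^\I\}$.

\begin{definition}[Update; Equivalence]
The interpretation $\I\theta$ is obtained from $\I$ by inserting or deleting
the element or pair named in $\theta$, and $(C\theta)^\I=C^{\I\theta}$. Two
concepts are \textbf{equivalent} if they have the same extension in every
interpretation. We write $f(n)$ for the least number such that every $\SRs$
concept of size at most $n$ is equivalent to a $\SR$ concept of size at most
$f(n)$.
\end{definition}

We now define interpretations that hide a word. They have two sides, with no
edge between them, and the letters of the word are hidden on the two sides
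alternately. Each letter is recorded by the absence of certain chains.

\begin{definition}[The interpretations $\M_w$]\label{def:models}
Fix $e\geq1$. The individuals $i^s_\lambda$ and $j^s_\lambda$ denote distinct
points, the \textbf{hubs} of \textbf{side} $s$. For each word $x$ with $|x|<d$
and each literal $\lambda$, take $e$ disjoint \textbf{chains} with
\textbf{address} $x$ and literal $\lambda$. They lie on side
$s=|x|\bmod 2$. Such a chain $G$ has points $(G,p)$ at the \textbf{positions}
$p=0,\dots,3|x|+1$, the last of which is its \textbf{top}. There are $R$-edges
\begin{itemize}
\item from $(G,p)$ to $(G,p-1)$, for $p\geq1$;
\item from $(G,3l+1)$ to $i^s_{\lambda'}$, for $1\leq l\leq|x|$ and
      $\lambda'\in x_l$;
\item from $j^s_\lambda$ to the top of $G$.
\end{itemize}
The concept name $A$ holds at the points at position $0$. All other concept
names, and all role names other than $R$ and $U$, are empty. Any further
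individuals and nominals denote isolated points, which we count as hubs of
side~$0$.

For a word $w$, the interpretation $\M_w$, with domain $\Delta_w$, is obtained
by omitting, for each $k<|w|$, the chains with address $w_{\leq k}$ whose
literal is not in $w_{k+1}$.
\end{definition}

Over a finite signature, $\M_w$ is finite. The address of a chain point is the
address of its chain. We shall use three immediate facts.

\begin{description}
\item[(M1)] The chains omitted from $\M_w$ have at most $d$ addresses. If
$w\preceq w'$, then $\Delta_{w'}\subseteq\Delta_w$, and the addresses of the
points of $\Delta_w\setminus\Delta_{w'}$ extend $w$.
\item[(M2)] For each letter $\beta$, side $(|w|+1)\bmod2$ is the same in $\M_w$
and in $\M_{w\beta}$.
\item[(M3)] Permuting the $e$ chains with a given address and literal is an
automorphism.
\end{description}

\begin{definition}
A concept $\Psi$ \textbf{reads the last letter} if, for every $e$ and every
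word $b$ of length $d$, the hub $i^0_{(1,1)}$ belongs to $\Psi^{\M_b}$ exactly
when $(1,1)\in b_d$.
\end{definition}

\begin{lemma}\label{lem:reads}
$\Phi_{d,m}$ reads the last letter.
\end{lemma}

\begin{proof}
We work in $\M_b$ with the $8m$ edges inserted, and show two statements by
induction on $k\leq d$.
\begin{enumerate}
\item[(a)] On a chain $G$ with address $x$, the concept $C_k$ holds at $(G,3l)$
iff $l=k$ and $x$ agrees with $b$ on all letters before the $k$-th.
\item[(b)] If $k\geq1$, then $C_k$ holds at $i^s_\lambda$ iff $\lambda\in b_k$.
\end{enumerate}
The case $k=0$ is the definition of $A$. Assume both statements for some $k<d$.
Since no letter is a subset of another, $\forall R.C_k$ holds at $(G,3l+1)$ iff
$l=k$ and $x_{\leq k}=b_{\leq k}$. No edge leaves $(G,0)$, and for $l\geq1$ the
only path of length two from $(G,3l)$ ends at $(G,3(l-1)+1)$. This gives (a)
for $k+1$.

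The paths of length two from $i^s_\lambda$ end at the tops of the chains with
literal $\lambda$, on both sides. So $C_{k+1}$ holds at $i^s_\lambda$ iff a
chain with address $b_{\leq k}$ and literal $\lambda$ is present, that is, iff
$\lambda\in b_{k+1}$.
\end{proof}

\section{The cost of eliminating substitutions in $\SRs$}\label{sec:main}

\begin{theorem}\label{thm:main}\mbox{}
\begin{enumerate}
\item Every $\SRs$ concept of size $n$ and depth $q$ with $\mu$ substitutions
is equivalent to a $\SR$ concept of size $n(\mu+2)^{O(q+1)}$.
\item Let $d^{2/3}\leq m\leq d$. Every $\SR$ concept equivalent to
$\Phi_{d,m}$, even on finite interpretations only, has size at least
$m^{(1/2-o(1))d}$ as $d\to\infty$.
\item $n^{(1/6-o(1))n}\leq f(n)\leq n^{O(n)}$.
\end{enumerate}
\end{theorem}

We begin with the upper bound. As in \cite{LLMW06,LLMW11}, we push all
substitutions through a quantifier at once, and treat named and unnamed
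successors separately. We count the named successors with small threshold
formulas.

Let $\sigma$ be a list of at most $\mu$ substitutions, and let $\I\sigma$ be
the result of applying them from left to right. We define a $\SR$ concept
$\tr(C,\sigma)$ by the following rules.

\begin{description}
\item[1] $\tr(C\theta,\sigma)=\tr(C,\sigma\theta)$. The translation fixes
$\bot$ and nominals, and commutes with $\neg$, $\sqcap$ and $\sqcup$.
\item[2] For $\tr(A,\sigma)$, start from $A$ and go through the substitutions
on $A$ in $\sigma$. An insertion of $i$ turns the current concept $E$ into
$E\sqcup o_i$, and a deletion turns it into $E\sqcap\neg o_i$. Treat
$\exists Q.\Self$ in the same way, using the substitutions on the name of $Q$
and $o_i\sqcap o_j$ in place of $o_i$.
\end{description}

For a quantifier with role $Q$ and argument $C$, let $D=\tr(C,\sigma)$. Let
$o_1,\dots,o_h$, with $h\leq2\mu$, be the nominals of the individuals in
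$\sigma$, and let $O$ be their disjunction. Obtain $E_l$ from $\exists Q.o_l$
by the procedure of rule 2, using the substitutions on the name of $Q$ and
$o_i\sqcap\exists U.(o_j\sqcap o_l)$ in place of $o_i$. If $Q$ is an inverse
role, exchange $i$ and $j$. Put
\[ B_l=E_l\sqcap\exists U.(o_l\sqcap\neg o_1\sqcap\dots\sqcap\neg o_{l-1}
   \sqcap D). \]
Let $\mathrm{Th}_k$ be a Boolean formula of size polynomial in $h$ saying that
at least $k$ of its $h$ arguments are true. Such formulas exist by
\cite{Valiant}.

\begin{description}
\item[3] $\tr(\exists Q.C,\sigma)=\exists Q.(\neg O\sqcap D)\sqcup B_1\sqcup
\dots\sqcup B_h$.
\item[4] $\tr((\geq c\;Q\;C),\sigma)=\bigsqcup_{k=0}^{\min(c,h)}
\bigl(\mathrm{Th}_k(B_1,\dots,B_h)\sqcap(\geq (c-k)\;Q\;(\neg O\sqcap D))\bigr)$.
\item[5] The quantifiers $\forall$ and $<$ are reduced to these by negation.
\end{description}

\begin{lemma}\label{lem:upper}
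We have $\tr(C,\sigma)^\I=C^{\I\sigma}$. If $C$ has size $n$, depth $q$ and
$\mu$ substitutions, its translation under the empty list has size
$n(\mu+2)^{O(q+1)}$.
\end{lemma}

\begin{proof}
We use induction on $C$. Rules 1, 2 and 5 are immediate. The concept $E_l$
holds at $z$ iff the element of $o_l$ is a $Q$-successor of $z$ in $\I\sigma$.
Hence the number of $B_l$ that hold at $z$ is the number of $Q$-successors of
$z$ in $\I\sigma$ that lie in $O^\I\cap C^{\I\sigma}$, each being counted under
its first name. The successors outside $O^\I$ are the same in $\I$ and in
$\I\sigma$. This justifies rules 3 and 4.

For some $P=(\mu+2)^{O(1)}$, each node of $C$ is replaced by at most $P$ nodes,
and each quantifier makes at most $P$ copies of its translated argument. So
the size is at most $nP^{q+1}$.
\end{proof}

We turn to the lower bound. From now on $d$ is large, $d^{2/3}\leq m\leq d$,
and $\Psi$ is a $\SR$ concept that reads the last letter. Express $\exists$,
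$\forall$ and $<$ by $\geq$ and $\neg$, and replace quantifiers over empty
roles by constants. This at most triples the size, and leaves three kinds of
quantifier nodes:
\[ \text{\textbf{forward} }(\geq c\;R\;\cdot),\qquad
   \text{\textbf{backward} }(\geq c\;R^-\;\cdot),\qquad
   \text{\textbf{global} }(\geq c\;U\;\cdot). \]
Let $S$ be the size of $\Psi$ after this step. Choose the number $e$ in
Definition~\ref{def:models} larger than all numbers in $\Psi$. We identify a
node with the subconcept rooted at it, and picture the root at the top.

The plan is to reveal a random word letter by letter, and to follow the part of
$\Psi$ that still depends on the letters to come.

\begin{definition}[Settled nodes]
A node $g$ is \textbf{settled} at a word $v$ if every node $g'$ in the subtree
of $g$ satisfies $(g')^{\M_w}=(g')^{\M_v}\cap\Delta_w$ for all $w\succeq v$.
The unsettled nodes form an upward closed set $T_v$, which we view as a tree.
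Its number of leaves is $L(v)$.
\end{definition}

If $v\preceq w$, then $T_w\subseteq T_v$. If $|v|<d$, then $L(v)\geq1$, because
$v$ has extensions of length $d$ with and without $(1,1)$ in their last letter.
We show that, on average, $L$ falls by a factor of order $m$ with every two
letters. For this we must evaluate one side while the truth values of the
global nodes are still unknown.

\begin{definition}[Runs]
Let $\alpha$ assign a truth value to each global node. The \textbf{run}
$(w,s,\alpha)$ gives each node a \textbf{value}, which is a subset of side $s$
of $\M_w$. A global node gets the whole side or the empty set, according to
$\alpha$. Every other node is evaluated as usual from the values of its
children.

Let $\alpha_w$ give the actual truth values of the global nodes in $\M_w$. The
run is \textbf{$u$-admissible} if $u\preceq w$ and $\alpha$ agrees with
$\alpha_u$ on the global nodes settled at $u$.
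\end{definition}

No edge joins the two sides, so the run $(w,s,\alpha_w)$ computes the actual
extensions on side $s$ of $\M_w$. It is $u$-admissible for all $u\preceq w$.
Consequently, in every $u$-admissible run, the value of a node $g$ settled at
$u$ is the restriction of $g^{\M_u}$. If $u\preceq v$, every $v$-admissible run
is $u$-admissible.

A quantifier can notice the omission of chains only if it has no other
witnesses among the chain points. The next definition records when this might
happen.

\begin{definition}[Probes]
Side $s$ has $4m+1$ \textbf{test sets}, defined before any chain is omitted:
the set of all its chain points, and the set of neighbours of each hub
$i^s_\lambda$ or $j^s_\lambda$. Let $g$ be a quantifier node whose child has
value $Y$ in a run. Then $g$ \textbf{probes} the address $x$ in that run if,
for some test set $N$, the points of $Y\cap N$ have at most $d$ addresses and
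$x$ is one of them.
\end{definition}

\begin{definition}[Segments]
Cut $T_u$ immediately below each node that has two children in $T_u$. The
resulting paths are the \textbf{segments} of $T_u$. The lowest node of a
segment is its \textbf{base}.
\end{definition}

There are at most $2L(u)$ segments. A segment may be very long, and the value
of its base may be any set. Even so, apart from a list of addresses fixed in
advance, it can probe only polynomially many. Put $K=18d^3(4m+1)$.

\begin{lemma}\label{lem:segment}
For each word $u$ there is a set $\Fix(u)$ of at most $S^22^{4m}$ addresses
with the following property. Fix a segment of $T_u$, a word $w\succeq u$, a
side $s$ and a set $X$. Over all $u$-admissible runs $(w,s,\alpha)$ in which
the base has value $X$, the nodes of the segment probe at most $K$ addresses
outside $\Fix(u)$ in total.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

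A random continuation of $u$ soon leaves $\Fix(u)$ behind. From then on, a
subtree with few unsettled leaves is unlikely to remain unsettled, since one of
the sides would have to guess a letter hidden on the other.

\begin{lemma}\label{lem:shrink}
Let $u\preceq v$ and $|v|\leq d-2$, and suppose that no address in $\Fix(u)$
extends $v$. For every integer $r\geq1$ and independent uniformly random
letters $\beta,\gamma$,
\[ \mathbb{E}\,L(v\beta\gamma)\leq \frac{L(v)}{r}+4rK2^{r-m}L(u). \]
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\begin{lemma}\label{lem:lower}
For $d^{2/3}\leq m\leq d$, every $\SR$ concept that reads the last letter has
size at least $m^{(1/2-o(1))d}$.
\end{lemma}

\begin{proof}
It suffices to bound $S$, and we may assume $S\leq m^d$. Let
$r=\lfloor m/4\rfloor$, and let $t$ be the least even integer with
$S^32^{4m-mt}\leq2^{-m}$. Then $t=O(d^{1/3}\log d)$, so $t=o(d)$ and
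$t\log m=o(m)$.

Let $b$ be a uniformly random word of length $d$, and put
$\ell_k=\mathbb{E}\,L(b_{\leq k})$. Let $t\leq k\leq d-2$, $u=b_{\leq k-t}$ and
$v=b_{\leq k}$. Given $u$, the probability that some address in $\Fix(u)$
extends $v$ is at most $S^22^{4m-mt}$. In that event we use $L\leq S$, and
otherwise we use Lemma~\ref{lem:shrink}. Since $\ell_{k-t}\geq1$ and $d$ is
large,
\[ \ell_{k+2}\leq\frac{\ell_k}{r}+4rK2^{r-m}\ell_{k-t}+2^{-m}
   \leq\frac{\ell_k}{r}+2^{-m/2}\ell_{k-t}. \]

We claim that $\ell_k\leq S(2/r)^{(k-t)/2}$ for all even $k<d$. This is trivial
for $k\leq t$. Since $t\log m=o(m)$, we have $2^{-m/2}(r/2)^{t/2}\leq1/r$. So
for $k\geq t$ the induction hypothesis gives
\[ \ell_{k+2}\leq S\Bigl(\frac2r\Bigr)^{(k-t)/2}
   \Bigl(\frac1r+2^{-m/2}\Bigl(\frac r2\Bigr)^{t/2}\Bigr)
   \leq S\Bigl(\frac2r\Bigr)^{(k+2-t)/2}. \]
Take the even $k$ in $\{d-2,d-1\}$. As $\ell_k\geq1$, we obtain
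$S\geq(r/2)^{(d-2-t)/2}=m^{(1/2-o(1))d}$.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
Part 1 is Lemma~\ref{lem:upper}. It gives $f(n)\leq n^{O(n)}$, because
$q,\mu\leq n$. Part 2 follows from Lemmas~\ref{lem:reads} and~\ref{lem:lower}.
For the lower bound in part 3, let $m=\lceil d/\log^2d\rceil$ and take the
largest $d$ with $3d+8m+1\leq n$. Then $d=(1/3-o(1))n$ and $m=n^{1-o(1)}$, so
part 2 gives $f(n)\geq n^{(1/6-o(1))n}$.
\end{proof}

For these parameters $\Phi_{d,m}$ takes $O(n)$ bits, so the gap is
superexponential in the length of the input as well.

The bound carries over to the setting of \cite{LLMW06,LLMW11}. There, an update
is a consistent set of possibly negated atomic assertions. An ABox
$\mathcal{A}'$ is the \emph{result} of updating $\mathcal{A}$ if its models are
exactly the interpretations obtained from models of $\mathcal{A}$ by making
these assertions true and changing nothing else. This is the notion without
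auxiliary symbols.

\begin{corollary}\label{cor:abox}
There are $\mathcal{ALC}$ ABoxes and updates of total size $O(n)$ for which
every result has size $n^{\Omega(n)}$, even if it may be any Boolean
combination of role assertions and $\SR$ concept assertions.
\end{corollary}

\begin{proof}
Choose $d$ and $m$ as above. Let $\mathcal{A}$ consist of $C_d(i^0_{(1,1)})$
and the $8m$ assertions $R(i^s_\lambda,j^{s'}_\lambda)$. Let the update negate
these $8m$ assertions. Then $\M_b$ is a model of the result iff $\M_b$ with the
$8m$ edges inserted satisfies $C_d(i^0_{(1,1)})$. By Lemma~\ref{lem:reads},
this holds iff $(1,1)\in b_d$.

In the result, replace each $C(i)$ by $\exists U.(o_i\sqcap C)$ and each
$Q(i,j)$ by $\exists U.(o_i\sqcap\exists Q.o_j)$. This gives a concept of
proportional size that reads the last letter, and Lemma~\ref{lem:lower}
applies.
\end{proof}

The constructor $@_iC$ used in \cite{LLMW06,LLMW11} is covered, since it
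abbreviates $\exists U.(o_i\sqcap C)$.

\section{Example}\label{sec:example}

Take $m=1$ and $d=2$, and write both literals and letters as $0$ and $1$. Let
$b=10$. Side $0$ of $\M_b$ holds the chains with empty address, and only those
with literal $1$ are present. Side $1$ holds the chains with addresses $0$ and
$1$, except those with address $1$ and literal $1$. After the insertions, $C_1$
holds at the hubs $i^s_1$ and not at the hubs $i^s_0$. The only tops that
satisfy $\forall R.C_1$ are therefore those with address $1$. They all have
literal $0$, so $C_2$ holds at the hubs $i^s_0$ and not at the hubs $i^s_1$.
The first letter has crossed from side $0$ to side $1$ along an inserted edge,
and has served there as the address of the second.

Next consider a detour through the hubs, without the insertions. Let $z$ be a
chain point with edges to some hubs, and let $D$ be any concept. The concept
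$\forall R.\exists R^-.D$ holds at $z$ iff $D$ does, so $z$ keeps its own truth
value and learns nothing from other chains. The concept
$\exists R.\exists R^-.D$ holds at $z$ iff one of these hubs has a predecessor
in $D$. Now $z$ does learn about other chains, but it gets the same truth value
as every point with the same hubs. The proof of Lemma~\ref{lem:segment} shows
that along a segment one of these two things always happens.

Finally, apply the system $\mathcal{T}$ of \cite{BES} to $\Phi_{d,m}$. Its rules
30 and 38 replace a quantifier over $R$ by a concept with two quantifiers over
$R$, each holding a copy of the argument. Each substitution thus multiplies the
number of occurrences of $A$ below $3d$ such quantifiers by $2^{3d}$. The
normal form has size at least $2^{24dm}$, which is $2^{\Omega(n^2)}$ for $m=d$.
By Theorem~\ref{thm:main}, the smallest $\SR$ concept equivalent to
$\Phi_{d,d}$ has size $2^{\Theta(n\log n)}$.

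\section{Conclusion}\label{sec:conclusion}

The translation of $\SRs$ concepts into equivalent $\SR$ concepts can be
improved to size $n^{O(n)}$, and this is optimal up to the constant in the
exponent. The lower bound also holds for every target logic whose concepts are
among those of $\SR$, such as $\mathcal{SHOIQ}$.

The result concerns concepts written as trees, and says nothing about the
complexity of satisfiability. The translation of Lemma~\ref{lem:upper} has only
polynomially many distinct subconcepts, so sharing them, or naming them with
auxiliary symbols as in \cite{LLMW11}, avoids the blow-up.

We have not determined the constant in the exponent. Our hard concepts only
insert edges, and we do not know whether deletions alone can force size
$n^{\Omega(n)}$.

\newpage
\section*{Appendix}

We start with Lemma~\ref{lem:segment}.

\begin{framed}
\noindent For each word $u$ there is a set $\Fix(u)$ of at most $S^22^{4m}$
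addresses with the following property. Fix a segment of $T_u$, a word
$w\succeq u$, a side $s$ and a set $X$. Over all $u$-admissible runs
$(w,s,\alpha)$ in which the base has value $X$, the nodes of the segment probe
at most $K$ addresses outside $\Fix(u)$ in total.
\end{framed}

\begin{proof}
Fix a segment $g_0,g_1,\dots$, listed upwards from its base. Fix a side $s$ and
a subset $H_0$ of the $2m$ hubs $i^s_\lambda$. In this proof, a \emph{run}
means a $u$-admissible run on side $s$, for any word $w\succeq u$, in which
$g_0$ holds at exactly those hubs $i^s_\lambda$ that are in $H_0$. For a point
$z$ present in a run, $g_\tau(z)\in\{0,1\}$ indicates whether $z$ is in the
value of $g_\tau$.

\medskip\noindent\emph{Step 1: a single node.}
Let $\tau\geq1$. The \emph{source} of a chain point $z=(G,p)$ at step $\tau$ is
$(G,p-1)$ if $g_\tau$ is forward, $(G,p+1)$ if $g_\tau$ is backward, and $z$
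otherwise. We claim that the chain points of side $s$ can be partitioned,
\emph{independently of the run}, into a set of \emph{copying} points and at
most $2^{m+2}$ \emph{classes}, so that in every run:
\begin{itemize}
\item a present copying point $z$ has a source $z'$, and
$g_\tau(z)=g_{\tau-1}(z')$, except that this bit is negated if $g_\tau$ is a
negation;
\item $g_\tau$ is constant on the present points of each class.
\end{itemize}

If $g_\tau$ is a negation, all points copy. If it is a conjunction or a
disjunction, its other child is settled at $u$, so the value of that child is
the restriction of a fixed set. The points where it decides the result form one
class, and the others copy. If $g_\tau$ is global, all points form one class.

Let $g_\tau$ be backward, with number $c$. Each chain point has exactly one
$R$-predecessor. If $c\neq1$, all points form one class. If $c=1$, the tops
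form $2m$ classes according to their literal, and the other points copy.

Let $g_\tau$ be forward. The points at position $0$ have no successor and form
one class. Let $\rho$ be the largest index with $1\leq\rho<\tau$ such that
$g_\rho$ is a quantifier, or $\rho=0$ if there is none. The nodes strictly
between $g_\rho$ and $g_\tau$ are Boolean. Let $\pi$ be the parity of the number
of negations among them. At each point, hubs included, their combined
\emph{action} is one of the maps $a\mapsto0$, $a\mapsto1$ and
$a\mapsto a\oplus\pi$, and which one does not depend on the run.

Take a chain point $z$ at a positive position, with source $z'$. Its
$R$-successors are $z'$ and a possibly empty set of hubs. Let the \emph{type}
of $z$ consist of this set of hubs and the action at $z'$. There are at most
$3(2^m+1)$ types. Put $a=g_\rho(z')$, and let $H$ be the vector of the bits
$g_\rho(y)$ for the hubs $y$ of $z$. Then
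\[ g_\tau(z)\oplus\pi=F(a,H), \]
where $F$ depends only on the type. The function $F$ is monotone, because a
threshold is monotone and all non-constant actions have the same parity $\pi$.
In a given run, $H$ is the same for all points of the type. There are two
cases.

\begin{itemize}
\item \emph{Either $\rho=0$ or $g_\rho$ is forward.} Then $H$ does not depend
on the run. If $\rho=0$, it is given by $H_0$. Otherwise it is constant because
the hubs $i^s_\lambda$ have no $R$-successor. The function $F(\cdot,H)$ is
either constant or the identity.

\item \emph{We have $\rho\geq1$, and $g_\rho$ is backward or global.} Then
$a=1$ implies that $H$ is the all-one vector $\mathbf{1}$. For a global node
this is clear. For a backward node it holds because $z$ is the only predecessor
of $z'$ and is a predecessor of each of its hubs. If
$F(0,\mathbf{1})=F(1,\mathbf{1})$, it follows that $F(a,H)=F(0,H)$ in every
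run. Otherwise $F(0,\mathbf{1})=0$ and $F(1,\mathbf{1})=1$. Monotonicity then
gives $F(0,H)=0$ for all $H$, so $F(a,H)=a$ in every run.
\end{itemize}

So each type behaves in one of two ways. If the result does not depend on $a$,
we make the type a class. Otherwise $g_\tau(z)=a\oplus\pi$ in every run, and
the action at $z'$ is not constant. Then $g_\tau(z)=g_{\tau-1}(z')$, and the
points of the type copy. Since $3(2^m+1)+1\leq2^{m+2}$, the claim is proved.

\medskip\noindent\emph{Step 2: the set $\Fix(u)$.}
Start from a chain point at step $\tau\geq0$, and pass to its source at the
previous step for as long as the current point copies. If step $0$ is reached,
call the starting point \emph{inherited} at step $\tau$. Otherwise the trace
ends in a class of some step $\tau'\leq\tau$. The points whose traces end in
the same class of the same step form a \emph{cell} of $g_\tau$. Cells do not
depend on the run, and there are at most $S2^{m+2}$ of them for each $g_\tau$.
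In every run, $g_\tau$ is constant on the present points of each cell.

If $g_0$ is a quantifier, it is a leaf of $T_u$ and its child is settled at
$u$. In that case we also call the extension of this child in $\M_u$ a cell.

Whenever $Y$ is a cell and $N$ is a test set such that the points of $Y\cap N$
have at most $2d$ addresses, put these addresses into $\Fix(u)$. Do this for
all segments, both sides and all $H_0$. As $d$ is large and $m\geq d^{2/3}$,
\[ |\Fix(u)|\leq 2\cdot2^{2m}\cdot S\,(S2^{m+2}+1)\cdot(4m+1)\cdot2d
   \leq S^22^{4m}. \]

Suppose a node of the segment probes $x$ in a run, by way of a test set $N$ and
a point $z\in N$ that has address $x$ and satisfies the child of that node.
Suppose also that $z$ lies in a cell $Y$ of this child. Then all present points
of $Y\cap N$ satisfy the child, so they have at most $d$ addresses. By (M1),
the absent ones have at most $d$ addresses too. Hence $x\in\Fix(u)$. An address
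outside $\Fix(u)$ can therefore be probed only by a node $g_{\tau+1}$, through
a point inherited at step $\tau$.

\medskip\noindent\emph{Step 3: inherited points.}
Now fix $w$ and the value $X$ of the base, which determines $H_0$. Let $J_\tau$
be the set of points at which the traces of the points inherited at step $\tau$
end. A trace from step $\tau+1$ to step $0$ passes through step $\tau$, so
$J_0\supseteq J_1\supseteq\cdots$.

For a test set $N$, positions $p_0,p$ and a bit $a$, let $W_\tau(N,p_0,p,a)$ be
the set of addresses of the chains $G$ of $\M_w$ such that
\[ (G,p_0)\in J_\tau,\qquad g_0(G,p_0)=a,\qquad (G,p)\in N . \]
These sets do not depend on $\alpha$, and they decrease as $\tau$ grows. So for
fixed $(N,p_0,p,a)$, those with at most $d$ elements have a union with at most
$d$ elements. Let $W$ be the union of all the sets $W_\tau(N,p_0,p,a)$ with at
most $d$ elements. Then $|W|\leq(4m+1)\cdot(3d)^2\cdot2\cdot d=K$.

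Suppose $g_{\tau+1}$ probes $x$ through $N$ and an inherited point $(G,p)$,
whose trace ends at $(G,p_0)$. Put $a=g_0(G,p_0)$, so that
$x\in W_\tau(N,p_0,p,a)$. All traces from step $\tau$ to step $0$ change the
position by the same amount and pass the same negations. Hence, for each chain
$G'$ that contributes to $W_\tau(N,p_0,p,a)$, the point $(G',p)$ lies in $N$
and satisfies $g_\tau$. By the definition of a probe, $W_\tau(N,p_0,p,a)$ has
at most $d$ elements. So $x\in W$.
\end{proof}

It remains to prove Lemma~\ref{lem:shrink}.

\begin{framed}
\noindent Let $u\preceq v$ and $|v|\leq d-2$, and suppose that no address in
$\Fix(u)$ extends $v$. For every integer $r\geq1$ and independent uniformly
random letters $\beta,\gamma$,
\[ \mathbb{E}\,L(v\beta\gamma)\leq \frac{L(v)}{r}+4rK2^{r-m}L(u). \]
\end{framed}

\begin{proof}
Call a node of $T_v$ \emph{light} if its subtree contains fewer than $r$ leaves
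of $T_v$. A \emph{zone} is the full subtree of $\Psi$ rooted at a maximal light
node. Zones are pairwise disjoint. Each node of $T_v$ has a leaf of $T_v$ in
its subtree, so a zone contains fewer than $r$ pairwise incomparable nodes of
$T_v$.

\medskip\noindent\emph{Step 1: few zones guess a letter.}
For a zone $Z$ and a word $y\succeq v$, let $B(Z,y)$ be the set of addresses
extending $v$ that are probed by a node of $Z\cap T_v$ in some $v$-admissible
run $(y,s,\alpha)$ with $s=(|y|+1)\bmod2$.

The value of a node of $Z$ depends on $\alpha$ only through the topmost global
nodes of its subtree. These are pairwise incomparable, so fewer than $r$ of
them are in $T_v$. On the others, $\alpha$ is fixed by admissibility. Thus each
node of $Z$ takes at most $2^r$ values in the runs that define $B(Z,y)$.

Each node of $Z\cap T_v$ lies on a segment of $T_u$ whose base is in $Z$. Apply
Lemma~\ref{lem:segment} to each such segment and each value of its base. No
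address in $\Fix(u)$ extends $v$, and there are at most $2L(u)$ bases, so
\[ \sum_Z|B(Z,y)|\leq 2L(u)\,2^rK . \]

Call $Z$ \emph{lucky} if $B(Z,v)$ contains an extension of $v\beta$, or
$B(Z,v\beta)$ contains an extension of $v\beta\gamma$. The first set does not
depend on $\beta$, and the second does not depend on $\gamma$. An address
extends $v\beta$ for at most one $\beta$, and extends $v\beta\gamma$ for at
most one $\gamma$. So the expected number of lucky zones is at most
$4K2^{r-m}L(u)$.

\medskip\noindent\emph{Step 2: the other zones become settled.}
Let $Z$ be a zone that is not lucky. Put $w=v\beta\gamma$ and
$\alpha=\alpha_w$. For the side $s=(|v|+1)\bmod2$, let $y_s=v\beta$. For the
other side, let $y_s=w$. By (M2), the two runs $(y_s,s,\alpha)$ coincide with
runs used to define $B(Z,v)$ and $B(Z,v\beta)$, respectively. So on either
side, no node of $Z\cap T_v$ probes an extension of $y_s$ in the run
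$(y_s,s,\alpha)$. This has the following consequence.

\begin{quote}
$(*)$\ Let $g\in Z\cap T_v$ be a quantifier whose child has value $Y$ in the
run $(y_s,s,\alpha)$. Let $N$ be a test set and $w'\succeq y_s$. If $Y\cap N$
is not empty, then neither is $Y\cap N\cap\Delta_{w'}$.
\end{quote}

Indeed, otherwise (M1) shows that the points of $Y\cap N$ have at most $d$
addresses, all extending $y_s$, and $g$ would probe them.

We claim that for all $w'\succeq y_s$, the value of each node of $Z$ in the run
$(w',s,\alpha)$ is the restriction of its value in the run $(y_s,s,\alpha)$. We
use induction on the node. For nodes settled at $v$, which include all leaves
of $\Psi$, this follows from admissibility. For Boolean nodes it follows from
the induction hypothesis, and for global nodes from the use of the same
$\alpha$.

Consider a forward or backward node in $T_v$. A present chain point has the
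same neighbours in both runs, so its truth value is the same. At a hub, the
quantifier counts the points of a test set, or of the empty set, that satisfy
the child. By (M3), this count is $0$ or at least $e$, and $e$ exceeds every
number in $\Psi$. By $(*)$ and the induction hypothesis, it is $0$ in one run
iff it is $0$ in the other. This proves the claim.

Now let $w'\succeq w$. We show, from the bottom up, that $\alpha_{w'}$ agrees
with $\alpha$ on the global nodes of $Z$. This is clear for those settled at
$v$. Let $g\in Z\cap T_v$ be global. By the induction hypothesis, the extension
of its child in $\M_{w'}$ is the union of its values in the runs
$(w',0,\alpha)$ and $(w',1,\alpha)$. The same holds with $w$ in place of $w'$.
By the claim, these two extensions contain the same hubs. By the claim and
$(*)$, each contains a chain point of side $s$ iff the value of the child in
the run $(y_s,s,\alpha)$ does. By (M3), the two extensions are therefore equal,
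or both have at least $e$ elements. So $g$ has the same truth value in
$\M_{w'}$ and in $\M_w$.

It follows that on $Z$ the runs $(w',s,\alpha)$ compute the actual extensions
in $\M_{w'}$. By the claim, these are the restrictions of the extensions in
$\M_w$. Hence all nodes of $Z$ are settled at $w$.

\medskip\noindent\emph{Step 3: counting leaves.}
The leaves of $T_w$ are pairwise incomparable nodes of $T_v$. One that lies
outside all zones has at least $r$ leaves of $T_v$ in its subtree, so there are
at most $L(v)/r$ of these. By Step 2, all the others lie in lucky zones, and
each zone contains fewer than $r$ of them. Taking expectations and using Step 1
gives the stated bound.
\end{proof}

\end{document}
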